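# A short proof of the characterizations of acceptance functions on finite sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic set function accepts an event when it ranks the event strictly above its complement. It is an acceptance function when the accepted events are closed under intersection. For a finite set of states, Dubois and Prade (1995) characterized acceptance functions by a kernel and an indifference level, and showed that the belief functions among them fall into three families. This note proves both results in full from one cycle of five inequalities. The cycle gives the indifference level directly. For a belief function, one subtraction then identifies the focal sets. The case of probability measures follows as a corollary.

## 1 INTRODUCTION

A belief set in the sense of Gärdenfors (1988) is deductively closed. The propositions that are more likely than their negations need not be, as the lottery paradox shows (Kyburg, 1961). Dubois and Prade (1995) determined when they are, for a finite set of states. Their answer has two parts: a description of all the suitable set functions (their Propositions 1–3), and a classification of the suitable belief functions (their Proposition 7).

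Their proof of the first part assumes that two undecided events have different confidence levels, and derives a contradiction by intersecting four unions. For the second part they take a focal set $F$ that omits a state $\omega$ of the kernel, and argue separately according to whether $F\cup\{\omega\}$ fails to contain the kernel, strictly contains it, or equals it. The second case requires plausibility functions and a duality result. The third is subdivided according to the size of $F$.

Dubois, Fargier and Prade (1998) quote the classification without reproving it, on the way to acceptance under conditioning. Their 2004 article develops the ordinal theory further. Flaminio, Godo, Pino Pérez and Subirana (2025) study deductive closure for positive probabilities and a threshold above $1/2$. The 1995 argument is the only earlier proof of the classification that I know of, although I have not checked the full text of the 2004 article.

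The proof below compares singletons with their complements. The theorems and the notion of kernel are due to Dubois and Prade. The device of testing the complement of a single kernel state appears, for probabilities, in the proof of Theorem 1 of Flaminio et al. (2025). What is added here is that two such tests close up into a cycle of inequalities. This cycle replaces the four unions, the duality argument and the case analysis on $F\cup\{\omega\}$.

Section 2 gives the definitions. Section 3 establishes the cycle and the general characterization. Section 4 treats belief functions and probability measures. No outside result is used.

## 2 ACCEPTED EVENTS AND THE KERNEL

Throughout, $\Omega$ is a finite non-empty set, and its subsets are called events. The complement of $A$ is $\bar A$. We abbreviate $\Omega\setminus\{x\}$ to $\Omega-x$, and $g(\{x\})$ to $g(x)$.

A *confidence measure* is a function $g:2^\Omega\to[0,1]$ with $g(\emptyset)=0$, $g(\Omega)=1$, and $g(A)\le g(B)$ whenever $A\subseteq B$. An event $A$ is *accepted* if $g(A)>g(\bar A)$. Thus $\Omega$ is accepted and $\emptyset$ is not. Every superset $B$ of an accepted event $A$ is accepted, because
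$$g(B)\ge g(A)>g(\bar A)\ge g(\bar B).$$
The measure $g$ is an *acceptance function* if the intersection of any two accepted events is accepted.

The *kernel* of a confidence measure is the intersection of all its accepted events. There are finitely many of these, so the kernel $K$ of an acceptance function is itself accepted. In that case $K\neq\emptyset$, and the accepted events are exactly the supersets of $K$.

An event *splits* $K$ if it contains one state of $K$ and omits another. If $A$ splits $K$, so does $\bar A$.

## 3 THE GENERAL FORM OF ACCEPTANCE FUNCTIONS

The central step holds for every confidence measure, whether or not its accepted events are closed under intersection.

**Proposition 1:** A confidence measure $g$ takes the same value on all events that split its kernel $K$.

Proof:
> Let $x,y$ be distinct states of $K$, and let $A$ be any event that contains $x$ and omits $y$, for instance $\{x\}$. Then
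> $$g(x)\le g(A)\le g(\Omega-y)\le g(y)\le g(\Omega-x)\le g(x).\tag{1}$$
> The third and fifth inequalities hold because $\Omega-y$ and $\Omega-x$ do not contain $K$, and so are not accepted. The other three hold by monotonicity. All terms of (1) are therefore equal. So all singletons in $K$ have the same value, and every event splitting $K$ has that value too. ∎

This gives the first characterization of Dubois and Prade.

**Proposition 2:** Let $g$ be a confidence measure on the finite set $\Omega$, and let $K\subseteq\Omega$. Then $g$ is an acceptance function with kernel $K$ if and only if $g(K)>g(\bar K)$ and $g$ takes the same value on all events that split $K$.

Proof:
> The conditions are necessary, by Proposition 1 and because the kernel of an acceptance function is accepted.
>
> Conversely, assume them. Since $K$ is accepted, so are its supersets. Any other event $A$ either splits $K$, in which case $g(A)=g(\bar A)$, or is disjoint from $K$, in which case $\bar A$ is accepted. In neither case is $A$ accepted. The accepted events are thus the supersets of $K$. They are closed under intersection, and the intersection of all of them is $K$. ∎

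The common value $k$ is the *indifference level*. It satisfies the bounds in the original statement: if $|K|\ge2$ and $x\in K$, then
$$g(\bar K)\le g(\Omega-x)=k=g(x)\le g(K).$$
If $|K|=1$, no event splits $K$, and any $k\in[g(\bar K),g(K)]$ will do. Together with monotonicity, this gives the full description of an acceptance function:
$$
\begin{cases}
g(A)\ge g(K) & \text{if } A\supseteq K,\\
g(A)=g(\bar A)=k & \text{if } A \text{ splits } K,\\
g(A)\le g(\bar K) & \text{if } A\subseteq\bar K.
\end{cases}
$$
The set $K$ is unique, since Proposition 2 identifies it as the kernel.

## 4 CLASSICAL SET FUNCTIONS AS ACCEPTANCE FUNCTIONS

### 4.1 THE CASE OF BELIEF FUNCTIONS

A *belief function* (Shafer, 1976) is a confidence measure of the form
$$\mathrm{Bel}(A)=\sum_{F\subseteq A}m(F),$$
where the masses $m(F)$ are non-negative and sum to $1$, and $m(\emptyset)=0$. A set $F$ is *focal* if $m(F)>0$. Note that $\mathrm{Bel}(x)=m(x)$ for every state $x$. The second characterization of Dubois and Prade is as follows.

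**Proposition 3:** A belief function $\mathrm{Bel}$ on the finite set $\Omega$ is an acceptance function with kernel $K$ if and only if one of the following holds:

i) $|K|=1$ and $m(K)>\mathrm{Bel}(\bar K)$;

ii) $|K|\ge2$, the set $K$ is focal, and every focal set contains $K$;

iii) $K=\{x,y\}$ with $x\ne y$, the singletons $\{x\}$ and $\{y\}$ are focal with equal masses, and every other focal set contains $K$.

Proof:
> *Necessity.* The kernel is non-empty and $\mathrm{Bel}(K)>\mathrm{Bel}(\bar K)\ge 0$. If $|K|=1$, this is i). So let $|K|\ge2$. For any distinct $x,y\in K$, both $\{x\}$ and $\Omega-y$ split $K$, and Proposition 1 gives
> $$0=\mathrm{Bel}(\Omega-y)-\mathrm{Bel}(x)=\sum_{F:\ y\notin F,\ F\ne\{x\}}m(F).$$
> Since masses are non-negative,
> $$\text{any focal set that omits } y \text{ equals } \{x\}.\tag{2}$$
> If every focal set contains $K$, then $m(K)=\mathrm{Bel}(K)>0$, and ii) holds.
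>
> Otherwise some focal set $F$ omits some $y\in K$. By (2), $F=\{x\}$ for *every* $x\in K\setminus\{y\}$. There is therefore only one such $x$, and $K=\{x,y\}$. Proposition 1 gives $m(y)=m(x)>0$. By (2), applied also with $x$ and $y$ exchanged, every focal set other than $\{x\}$ and $\{y\}$ contains both states. This is iii).
>
> *Sufficiency.* We check the conditions of Proposition 2. In case i), $K$ is accepted and no event splits it. In cases ii) and iii), $\mathrm{Bel}(K)>0=\mathrm{Bel}(\bar K)$. An event that splits $K$ contains no focal set in case ii), so its value is $0$. In case iii) it contains exactly one, either $\{x\}$ or $\{y\}$, so its value is $m(x)=m(y)$. ∎

The same classification applies to plausibility functions $\mathrm{Pl}(A)=1-\mathrm{Bel}(\bar A)$. Indeed $\mathrm{Pl}(A)-\mathrm{Pl}(\bar A)=\mathrm{Bel}(A)-\mathrm{Bel}(\bar A)$, so the two functions accept the same events.

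### 4.2 THE CASE OF PROBABILITY MEASURES

Dubois and Prade (1995, Proposition 8) handle probability measures by a separate argument that sorts the states. Their result can also be read off from Proposition 3.

**Corollary:** A probability measure $P$ on the finite set $\Omega$ is an acceptance function if and only if one state has probability greater than $1/2$, or two states each have probability $1/2$.

Proof:
> The measure $P$ is a belief function whose focal sets are singletons, so case ii) cannot occur. Case i) says that $P(x)>1-P(x)$ for some $x$. Case iii) says that two states share the whole mass equally. ∎

## 5 CONCLUDING REMARKS

The proof shows what each assumption contributes. Monotonicity alone produces the indifference level. Closure under intersection, together with the finiteness of $\Omega$, serves only to make the kernel an accepted event. Non-negativity of the masses turns one equality of the cycle into statement (2). That statement also explains why the exceptional family iii) requires a kernel of exactly two states: a focal set cannot equal two different singletons.

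There is also a direct test for acceptance. For any confidence measure, a state $x$ lies outside the kernel exactly when some subset of $\Omega-x$ is accepted, that is, when $\Omega-x$ is accepted. Hence
$$K=\{x\in\Omega:\ g(x)\ge g(\Omega-x)\}.$$
By Propositions 1 and 2, $g$ is an acceptance function if and only if this set satisfies $g(K)>g(\bar K)$. For a function already known to be a confidence measure, $2|\Omega|+2$ of its values therefore settle the question.
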